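# The method of analytic centers for ill-posed generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimization of the largest generalized eigenvalue of an $m\times m$ symmetric affine pencil $(B(x),A(x))$ over a bounded, strictly feasible system of linear matrix inequalities, without assuming that $B$ is nonsingular at an optimal solution. If the infimum $t^*$ over strictly feasible points is finite, the feasibility margin at level $t^*+\varepsilon$ is of order $\varepsilon^\alpha$. We find the largest possible value of this *index* $\alpha$ exactly. For $m\ge2$ and linear side constraints it is $(7\cdot4^{m-2}+2)/3$, and there is a similar formula for semidefinite side constraints. For problems in $n$ variables with matrices of unrestricted size it is $2^{n+1}-1$. On every such problem, and with any admissible barriers, Nemirovski's long-step method of analytic centers takes $\alpha\ln(1/\varepsilon)$ iterations as $\varepsilon\to0$, up to factors polynomial in the barrier parameters, the matrix sizes and the tolerance of its step test. Thus the method converges linearly to $t^*$ without well-posedness, but its worst-case cost per digit is exponential.

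*Keywords:* Fractional programming; Generalized eigenvalue problem; Analytic centers; Lower complexity bounds; Hölder exponents

## 1. Introduction

This paper is concerned with the *generalized eigenvalue problem*

$$(\mathrm P)\qquad \min\{t\mid tB(x)-A(x)\succeq0,\ B(x)\succeq0,\ x\in G\},\tag{1}$$

where

- $A(x)$ and $B(x)$ are symmetric $m\times m$ matrices, affine in $x\in\mathbb R^n$;
- $G=\{x\mid C_j(x)\succeq0,\ j=1,\dots,r\}$, where $C_j(x)$ is an affine symmetric matrix of order $p_j$.

We put $q=\sum_j(p_j-1)$, so that $q=0$ when $G$ is given by linear inequalities. Throughout, the constraints on $x$ alone are assumed to be strictly feasible and to define a bounded set. The infimum $t^*$ obtained by making all the inequalities strict is assumed finite. This *regularized optimal value* is the quantity usually sought in control applications [7].

Problem (P) is *well-posed* if it has an optimal solution $x^*$ with $B(x^*)\succ0$. Quite ordinary problems lack this property.

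**Example 1** (*Decay rate*). Minimize $t$ subject to $tP-J^{\mathrm T}P-PJ\succeq0$, $P\succeq0$, $\operatorname{Tr}P=1$, where $J$ is a nonzero nilpotent Jordan block. Here $t^*=0$. No $P\succ0$ is feasible at $t=0$, since $e^{sJ}$ is unbounded as $s\to\infty$.

The method of analytic centers was applied to (P) by Boyd and El Ghaoui [6]. Nemirovski [9,10] proved that on well-posed problems its main phase reaches relative accuracy $\varepsilon$ in

$$O(1)\sqrt{\vartheta(\vartheta_H+\vartheta_K)}\,\ln(1+\Theta/\varepsilon)\tag{2}$$

iterations. Here the $\vartheta$'s are barrier parameters, and $\Theta$ measures how small $B(x^*)$ is relative to the value of $B$ at the start of the phase. It is suggested in [10, Section 6.3] that no complexity bound should be expected without well-posedness. In the example given there, however, the optimal value is smaller than $t^*$, and the speed of convergence to $t^*$ is left open. For von Neumann's polyhedral growth problem, Ye [16] has a bound with polynomial cost per digit which needs no well-posedness.

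We determine how far (2) extends to ill-posed problems. Define the *index* $\alpha$ of (P) as the order of vanishing, as $t\downarrow t^*$, of the best attainable smallest eigenvalue of $tB(x)-A(x)$. Our main result (Theorem 5 and Examples 6 and 7) is that

$$\alpha\le\alpha(m,q)\equiv\begin{cases}\dfrac{7\cdot4^{m-2}+2}{3},&q=0,\ m\ge2,\\[2mm] 4^{m-1}\left(2^q-\tfrac23\right)+\tfrac23,&\text{otherwise,}\end{cases}\qquad\text{and}\qquad \alpha\le2^{n+1}-1.\tag{3}$$

The first bound is attained for every $m,q$, and the second for every $n$, by problems with coefficients $0,\pm1$. Over polytopes, the largest indices of pencils of orders $1,2,3,4,5$ are thus $1,3,10,38,150$.

We then show that the index governs the long-step method of [10] on *every* instance and for *every* choice of barriers (Theorem 8). Asymptotically, (2) remains true after multiplication by $\alpha$, and the method cannot avoid this factor. For large $\alpha$, a similar lower bound holds for piecewise polynomial trajectories in a wide neighbourhood of the path of centers (Theorem 9). The bounds (3) are exact. The upper and lower iteration bounds differ by a polynomial factor, which we do not remove.

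That the index is finite follows from real algebraic geometry. The general estimates from that source, such as those of [4,8,13] for central paths, error bounds and sizes of solutions, do not give (3). Sturm's sharp error bound [15] limits how far a nearly feasible point can be from the solution set; what is needed here is a *lower* bound on the thickness of the level sets. Rates of decay of eigenvalues along central paths of convex problems are studied in [14].

Our examples use the repeated squaring of Khachiyan's semidefinite program. Pataki and Touzov [12] showed how such hierarchies arise from $2\times2$ minors of general linear matrix inequalities, and alternative (b) of Theorem 3 has the form of their inequalities. Theorem 3 goes in the converse direction: along the path of centers of (P), every change of scale must be accounted for either by an inequality of this form or by multiplication by $t-t^*$. Counting the pieces of a trajectory in a barrier-independent neighbourhood is an idea taken from the linear programming lower bounds in [1–3].

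The paper is organized as follows. Section 2 lists the standard facts we use. Section 3 introduces the index and the exponents of the path of centers. Section 4 states the main propositions, which are proved in the Appendix. Section 5 gives the extremal problems, and Section 6 contains the complexity analysis.

## 2. Self-concordant barriers and semialgebraic functions

Let $F$ be a $\nu$-self-concordant barrier ($\nu$-s.-c.b.) for a closed convex domain $Q$ without lines. For $x\in\operatorname{int}Q$, let $|h|_x=\langle F''(x)h,h\rangle^{1/2}$, and let $\lambda(F,x)$ be the norm of $F'(x)$ dual to $|\cdot|_x$. The following three facts are from [11, Chapter 2]; see also [10, Section 2 and the proof of Lemma 11]. Each $O(1)$ denotes a positive absolute constant.

**P.1.** *If $|h|_x<1$, then $x+h\in\operatorname{int}Q$. If $\lambda(F,x)\le0.2$, then $|y-x|_x\le O(1)\nu$ for all $y\in Q$.*

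**P.2.** *If $h$ is a recessive direction of $Q$, then $-\langle F'(x),h\rangle\ge|h|_x$.*

**P.3.** *If $y\in Q$, then $\langle F'(x),y-x\rangle\le\nu$, and $F(x+\sigma(y-x))\le F(x)-\nu\ln(1-\sigma)$ for $0\le\sigma<1$.*

The last fact is the Puiseux expansion of a semialgebraic function; see [5].

**P.4.** *A semialgebraic function $f$ on $(0,1]$ either vanishes near $0$, or satisfies $f(t)=(c+o(1))t^w$ as $t\downarrow0$, with $c\ne0$ and $w$ rational. In the latter case $f$ is differentiable near $0$ and $tf'(t)/f(t)\to w$.*

We call $w$ the *order* of $f$. Constants denoted by $c$, and those hidden in $O(t^w)$, may depend on the problem.

## 3. Path of centers and index of the problem

### 3.1. Assumptions and notation

Our standing assumptions are as follows.

**A.** The set $D=\{x\in G\mid B(x)\succeq0\}$ is bounded, and at some point all of $B,C_1,\dots,C_r$ are positive definite.

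**B.** $t^*=\inf\{t\mid tB(x)-A(x)\succ0\text{ for some }x\in\operatorname{int}D\}>-\infty$.

Replacing $A$ by $A-t^*B$ only shifts $t$, so we take $t^*=0$. Put

$$Y(t,x)=tB(x)-A(x),\qquad X(t,x)=\operatorname{Diag}\big(Y(t,x),B(x),C_1(x),\dots,C_r(x)\big).$$

The order of $X$ is $N=2m+\sum_jp_j$. For $t>0$ the level set $D_t=\{x\mid X(t,x)\succeq0\}$ is compact, and its interior is the nonempty set where $X(t,x)\succ0$. The *margin*

$$\phi(t)=\max_{x\in D}\lambda_{\min}(Y(t,x))$$

is positive and semialgebraic for $t>0$. Its order $\alpha$ is the *index* of (P).

### 3.2. Exponents of the path of centers

Let $z(t)$ maximize $\det X(t,\cdot)$ over $D_t$, and let $Z(t)=X(t,z(t))$. This path is smooth and semialgebraic. It serves only as a tool; the methods of Section 6 may use other barriers. The optimality condition for $z(t)$ is

$$\operatorname{Tr}\big(Z(t)^{-1}X(t,x)\big)=N\qquad\text{for all }x\in\mathbb R^n.\tag{4}$$

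Since $B\succeq0$ on $D$, it follows that

$$X(t,x)\preceq NZ(t)\quad(x\in D_t),\qquad Z(t')\preceq X(t,z(t'))\preceq NZ(t)\quad(0<t'\le t).\tag{5}$$

We may apply a fixed congruence to each $C_j$, and a common one to $A$ and $B$. This changes neither $D_t$, nor $z(t)$, nor the index.

**Lemma 2.** *After suitable congruences, there is a diagonal matrix $W$ with nonnegative rational entries such that*

$$t^{-W/2}Z(t)\,t^{-W/2}\to\bar Z\succ0\qquad(t\downarrow0).\tag{6}$$

*Moreover, for all small $t$,*

$$tB(z(t))\preceq(1+\operatorname{Tr}W)\,Y(t,z(t)).\tag{7}$$

**Proof.** Let $U(t)$ be a block of $Z(t)$. The sets $V_w=\{u\mid u^{\mathrm T}U(t)u=O(t^w)\}$ form a chain of subspaces. Choose a basis such that each $V_w$ is spanned by a part of it. Any two chains of subspaces have a common basis of this kind, so one basis serves both $Y$ and $B$. Pass to these bases, and let $W$ consist of the orders of the diagonal entries of $Z(t)$. They are nonnegative because $D$ is bounded.

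Consider one block $U$, with orders $w_i$, and write $W$ also for its part of the matrix $W$. The entries of $t^{-W/2}U(t)t^{-W/2}$ are bounded and semialgebraic, so this matrix has a limit $\bar U\succeq0$. Taking $t'=\sigma t$ in (5) and passing to the limit gives

$$\sigma^{W/2}\bar U\sigma^{W/2}\preceq N\bar U,\qquad0<\sigma\le1.$$

If $\bar Uu=0$, then $\bar U\sigma^{W/2}u=0$ for all these $\sigma$. Distinct powers of $\sigma$ are linearly independent, so $\bar U$ annihilates the component of $u$ in each eigenspace of $W$. But a nonzero vector $u'$ with $Wu'=wu'$ lies in $V_w$ and in no $V_{w'}$ with $w'>w$. Hence $u'^{\mathrm T}U(t)u'$ has order exactly $w$, and $u'^{\mathrm T}\bar Uu'>0$. Therefore $u=0$, which proves (6).

By optimality of $z(t)$,

$$t\,\frac{d}{dt}\ln\det Z(t)=t\operatorname{Tr}\big(Y(t,z(t))^{-1}B(z(t))\big).$$

The left-hand side tends to $\operatorname{Tr}W$ by (6) and P.4. This gives (7). □

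We call the diagonal entries of $W$ the *exponents*. Those of the block $Y$ are denoted by $a_1,\dots,a_m$, and those of $B$ by $b_1,\dots,b_m$. From (5)–(7),

$$\alpha=\max_ia_i,\qquad a_i\le b_i+1\quad(i=1,\dots,m).\tag{8}$$

We say that $i$ is *linked* if $a_i=b_i+1$.

## 4. Main propositions

**Gaps between exponents.** The first statement says that every level between $0$ and the largest exponent is bridged in one of two ways.

**Theorem 3.** *Let $v>0$ be at most the largest exponent. Then at least one of the following holds:*

(a) *there is a linked $i$ with $b_i<v\le a_i$;*

(b) *one of the blocks $Y,B,C_1,\dots,C_r$ has exponents $w_i,w_j$ with $w_i<v$ and $w_i+w_j\ge2v$.*

**Corollary 4.** *The index is the largest of all the exponents, and $\alpha=a_i=b_i+1$ for some $i$. In particular $\alpha\ge1$, and for some $c>0$ and all small $t$,*

$$Z(t)\succeq ct^\alpha I,\qquad tB(z(t))\preceq N\alpha\,Y(t,z(t)).\tag{9}$$

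**Proof.** If all exponents were zero, a limit point of $z(t)$ would satisfy $X(0,x)\succ0$ by (6), contradicting $t^*=0$. So we may take the largest exponent as $v$ in Theorem 3. Then (b) is impossible, and (a) gives the first assertion. It follows that $1+\operatorname{Tr}W\le N\alpha$, so (6) and (7) give (9). □

For a well-posed problem, $\phi(t)\ge t\lambda_{\min}(B(x^*))$, so $\alpha=1$. In general, suppose the strict inequalities are replaced by $X(t,x)\succeq\delta I$, as is common in computation. By (9) and the definition of $\alpha$, the resulting value exceeds $t^*$ by an amount of exact order $\delta^{1/\alpha}$ as $\delta\downarrow0$.

**The largest index.**

**Theorem 5.** *Under assumptions A and B,*

$$\alpha\le\min\{\alpha(m,q),\ 2^{n+1}-1\},$$

*where $\alpha(m,q)$ is given by (3).*

If all the matrices are diagonal, no congruence is needed and the proof of Theorem 3 meets no off-diagonal entry. Then (a) holds for every $v\in(0,\alpha]$, and so $\alpha\le m$. This agrees with the polynomial bound of [16].

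## 5. Problems of the largest index

Both bounds of Theorem 5 are attained. In each example it suffices to bound $Y_{11}$ from above on $\operatorname{int}D_t$, since this bounds $\phi(t)$.

**Example 6** (*Index $2^{n+1}-1$ in $n$ variables*). Let $m=n+1$ and $G=[0,1]^n$, and put $x_{n+1}=1$. Let $B(x)=\operatorname{Diag}(x_1,\dots,x_{n+1})$. The only nonzero entries of $A(x)$ are $A_{1,i+1}=A_{i+1,1}=x_i$, $1\le i\le n$.

For $x>0$, we have $Y(t,x)\succ0$ exactly when $t>0$ and $x$ belongs to

$$U_t=\Big\{x>0\ \Big|\ \sum_{i=1}^n\frac{x_i^2}{x_{i+1}}<t^2x_1\Big\}.$$

The set $U_1$ is nonempty: start from $x_1=1$, choose $x_2,\dots,x_{n+1}$ large in turn, and divide by $x_{n+1}$. On $U_1$, the inequalities $x_i^2<x_1x_{i+1}$ give $x_1<x_2<\dots<x_{n+1}=1$. The substitution $x_i\mapsto t^{2^{n+1}-2^i}x_i$ maps $U_1$ onto $U_t$. Hence $t^*=0$, and for $0<t\le1$ we have $\operatorname{int}D_t=U_t$ and

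$$\max_{x\in D_t}Y_{11}(t,x)=c\,t^{2^{n+1}-1}.\tag{10}$$

By Theorem 5, the index is exactly $2^{n+1}-1$.

**Example 7** (*Index $\alpha(m,q)$*). Take the variables

$$s,\ u_0,\ u_1,\dots,u_q,\ f_2,\ g_2,\dots,f_m,\ g_m,$$

and write $g_1=u_q$. The last variable $g_m$ is fixed at $1$. The set $G$ is given by the bounds $0\le\cdot\le1$ on the other variables and by

$$\begin{pmatrix}s&u_{j-1}\\u_{j-1}&u_j\end{pmatrix}\succeq0,\qquad j=1,\dots,q.$$

The symmetric matrices $A$ and $B$ vanish outside the diagonal and the first row and column, and

$$B_{11}=u_0,\quad A_{11}=s;\qquad B_{1i}=g_{i-1},\quad B_{ii}=f_i,\quad A_{1i}=-f_i,\quad A_{ii}=-g_i\quad(2\le i\le m).$$

When $q=0$ and $m\ge2$, we drop $f_2$ and use the following special second row:

$$B_{12}=0,\qquad B_{22}=g_2,\qquad A_{12}=-u_0,\qquad A_{22}=0.$$

We first check that $t^*=0$. Strict feasibility forces $tu_0>s>0$, so $t>0$. Conversely, let $0<t\le1$, and release $g_m$ for the moment. For positive variables, $B\succ0$ and $Y\succ0$ mean

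$$u_0>\sum_{i\ge2}\frac{g_{i-1}^2}{f_i},\qquad tu_0-s>\sum_{i\ge2}\frac{(f_i+tg_{i-1})^2}{g_i+tf_i};$$

the special row contributes $0$ and $u_0^2/(tg_2)$ instead. Take $u_0=1$ and $s=t/2$, and choose the remaining variables sufficiently large in the order listed. All the matrix inequalities then hold strictly. Dividing by the last and largest variable gives a strictly feasible point.

Now let $x\in\operatorname{int}D_t$ with $0<t\le1$. Say that a variable has *level* $h$ if it is at least $t^{1-h}u_0$. Thus $u_0$ has level $1$.

- Since $tu_0u_j\ge su_j\ge u_{j-1}^2$, the variable $u_j$ has level $2^j$. So $g_1$ has level $2^q$.
- In the special row, $tu_0\cdot tg_2\ge u_0^2$. So $g_2$ has level $3$.
- In an ordinary row, suppose $g_{i-1}$ has level $h\ge1$; in particular $g_{i-1}\ge u_0$. From $u_0f_i\ge g_{i-1}^2$, the variable $f_i$ has level $2h-1$. Further,
$$tu_0(g_i+tf_i)\ge(f_i+tg_{i-1})^2\ge f_i^2+t^2u_0f_i.$$
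Hence $tu_0g_i\ge f_i^2$, and $g_i$ has level $4h-2$.

Solving the recurrence $h\mapsto4h-2$ shows that $g_m=1$ has level $\alpha(m,q)$. Therefore $Y_{11}\le tu_0\le t^{\alpha(m,q)}$, and by Theorem 5 the index is exactly $\alpha(m,q)$.

These large indices are not caused by a gap between $t^*$ and the optimal value of (1). In Example 6, the last diagonal entry of $Y$ is $t$, so the two values coincide. The same can be arranged in Example 7 by appending such an entry, which increases $m$ by one and keeps the index.

## 6. Complexity analysis

Call a pair $(t,x)$ *$M$-central* if $x\in D_t$ and

$$Y(t,y)\preceq M\,Y(t,x)\qquad\text{for all }y\in D_t.$$

This notion involves no barrier and is invariant under congruence. Suppose that $F$ is any $\nu$-s.-c.b. for $D_t$ and $\lambda(F,x)\le0.2$. By P.1, $x-(y-x)/(O(1)\nu)\in D_t$ for all $y\in D_t$. Hence $(t,x)$ is $M$-central with $M=O(1)\nu$.

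Let $e$ be a basis vector from Lemma 2 whose exponent in $Y$ is $\alpha$, and put

$$\psi(t)=\max_{x\in D_t}e^{\mathrm T}Y(t,x)e.$$

This function is nondecreasing and semialgebraic, and by (5) it has order $\alpha$. So there is $\bar t>0$ such that

$$\psi(t')\le2(t'/t)^\alpha\psi(t),\qquad0<t'\le t\le\bar t.\tag{11}$$

### 6.1. The long-step method

The method of [10] uses a $\vartheta_H$-s.-c.b. $\Phi$ for the positive semidefinite cone $\mathbb S^m_+$, a $\vartheta_K$-s.-c.b. for $\{x\mid B(x)\succeq0\}$, and a $\vartheta$-s.-c.b. for $G$, where $\vartheta\ge\max\{\vartheta_H,\vartheta_K,10\}$. It also has a tolerance $\hat\kappa\ge7$. We allow any barriers and any line search admitted there.

The length of the initial phase does not depend on the required accuracy [10, Theorem 14(i)]. The main phase generates pairs $(t_i,x_i)$ with $t_0>t_1>\dots>0$. We need only the following properties, none of which uses well-posedness.

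**M.1** ([10, Section 3 and Lemma 11]). There is a $4\vartheta$-s.-c.b. $\bar F$ for $D'\times\mathbb S^m_+$, where $D'$ is the intersection of $D$ with a half-space containing $D_{t_0}$, with the following properties. For $0<t\le t_0$, the function $F_t(x)=\bar F(x,Y(t,x))$ is a $4\vartheta$-s.-c.b. for $D_t$. The iterates satisfy $\lambda(F_{t_i},x_i)\le0.2$.

**M.2** ([10, Theorem 10]). The function $f^*(t)=\min F_t$ is nonincreasing, and

$$f^*(t_{i+1})\ge f^*(t_i)+O(1)\sqrt{\vartheta/(\vartheta_H+\vartheta_K)}.$$

**M.3** ([10, Section 4.3]). A step from $(t,x)$ to $t^+$ is accepted only if the predictor's forecast $\bar x$ lies in $\operatorname{int}D_{t^+}$ and

$$\Phi(Y^+)+\Phi^*(S)-\langle S,Y^+\rangle\le\hat\kappa.\tag{12}$$

Here $\Phi^*$ is the Legendre transform of $\Phi$, $Y=Y(t,x)$, $Y^+=Y(t^+,\bar x)$, and

$$S=\Phi'(Y)+\Phi''(Y)\Delta,\qquad\Delta=Y(t,\bar x)-Y-(t-t^+)B(x).$$

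To obtain M.3, note that by [10, (23)] the quantity bounded by $\hat\kappa$ in the Acceptability test is the Fenchel gap of a direct sum of barriers. Its terms are nonnegative. By [10, (15), (17)–(22)], one of them is the left-hand side of (12) times $\vartheta/\vartheta_H\ge1$.

**Theorem 8.** *Let (P) satisfy A and B and have index $\alpha$. In any run of the main phase, let $\mathcal N(\varepsilon)$ be the first $i$ with $t_i-t^*\le\varepsilon$. Then*

$$\frac{\alpha}{O(1)\big(\hat\kappa+\ln(N\vartheta)\big)}\le\liminf_{\varepsilon\to0}\frac{\mathcal N(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\mathcal N(\varepsilon)}{\ln(1/\varepsilon)}\le O(1)\,\alpha\sqrt{\vartheta(\vartheta_H+\vartheta_K)}.$$

**Proof.** (i) The upper bound is the potential argument of [10], with (9) in place of well-posedness. As $t\downarrow0$, the point $(z(t),Y(t,z(t)))$ stays bounded. By (9), its distance from the boundary of $D'\times\mathbb S^m_+$ is at least $ct^\alpha$ for some $c>0$. Applying P.3 from a fixed interior point gives

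$$f^*(t)\le4\vartheta\alpha\ln(1/t)+c'$$

for small $t$, with $c'$ independent of $t$. If $t_i>\varepsilon$, then $f^*(t_i)\le f^*(\varepsilon)$, so M.2 gives the upper bound. In particular $t_i\to0$.

(ii) Consider a step from $(t,x)$ to $t^+$, with $t$ so small that (9) and (11) apply. Put $\gamma=\alpha\ln(t/t^+)$. It suffices to prove

$$\gamma\le O(1)\big(\hat\kappa+\ln(N\vartheta)\big).\tag{13}$$

By M.1, the pair $(t,x)$ is $M$-central with $M=O(1)\vartheta$. From (5) and (9),

$$tB(x)\preceq NtB(z(t))\preceq N^2\alpha\,Y(t,z(t))\preceq N^2\alpha M\,Y.$$

Since $\alpha(t-t^+)/t\le\gamma$, we obtain

$$0\preceq(t-t^+)B(x)\preceq N^2M\gamma\,Y,\qquad0\preceq Y(t,\bar x)\preceq MY.\tag{14}$$

By P.2 and P.3, $-\Phi'(Y)\succeq0$ and $-\langle\Phi'(Y),Y\rangle\le\vartheta$. Thus $0\preceq E\preceq\sigma Y$ implies $|E|_Y\le-\langle\Phi'(Y),E\rangle\le\sigma\vartheta$. Apply this to the three terms of $\Delta$, using (14). The result is

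$$-\langle S,Y\rangle\le\vartheta+|\Delta|_Y|Y|_Y\le R\equiv\vartheta+(M+1+N^2M\gamma)\vartheta^2.\tag{15}$$

Let $\rho>0$ be the largest number with $Y^+\succeq\rho Y$. Then $Y^+-\rho Y$ is on the boundary of the cone. By P.2 and P.1, for $\sigma\ge0$,

$$-\frac{d}{d\sigma}\Phi(Y^++\sigma Y)\ge|Y|_{Y^++\sigma Y}\ge\frac1{\sigma+\rho}.$$

Bound $\Phi^*(S)$ from below by $\langle S,Y^++\sigma Y\rangle-\Phi(Y^++\sigma Y)$. Then (12) and (15) give

$$\hat\kappa\ge\Phi(Y^+)-\Phi(Y^++\sigma Y)+\sigma\langle S,Y\rangle\ge\ln(1+\sigma/\rho)-\sigma R.$$

Taking $\sigma=1/R$ yields $1/\rho\le e^{\hat\kappa+1}R$.

Finally, $\psi(t^+)\ge e^{\mathrm T}Y^+e\ge\rho\,\psi(t)/M$. Together with (11), this gives

$$\exp\gamma\le2M/\rho\le O(1)\exp(\hat\kappa)\,N^2\vartheta^4(1+\gamma).$$

Since $1+\gamma\le2\exp(\gamma/2)$, (13) follows. □

For instance, take the standard logarithmic barriers and a fixed $\hat\kappa$. Consider pencils of order $m\ge2$ over polytopes given by at most $4m$ inequalities. The asymptotic number of iterations per digit is always at most $O(1)\,m\,4^m$. On Example 7 with $q=0$, it is at least $4^m/(O(1)\ln m)$. The case $\alpha=1$ of Theorem 8 also shows that the method is not superlinearly convergent even on well-posed problems (1).

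### 6.2. Other ways of tracing the path

When the index is large, neither a better step test nor a predictor of higher order removes the obstruction, as long as the trajectory stays central.

**Theorem 9.** *Let (P) satisfy A and B, with $t^*=0$. Let $M\ge1$, let $d\ge0$ be an integer, and put $\Lambda=\ln(2M\cdot6^{d+1})$. Assume $\alpha\ge4\Lambda$, and let $\bar t\ge t_0>t_1>\dots>t_K>0$. Suppose that each interval $[t_{i+1},t_i]$ satisfies one of the following:*

(a) *there is a polynomial curve $x(t)$ of degree at most $d$ such that $(t,x(t))$ is $M$-central throughout the interval;*

(b) *there is $x\in D_{t_{i+1}}$ such that $(t_i,x)$ is $M$-central.*

*Then*

$$K\ge\frac{\alpha}{4\Lambda}\ln\frac{t_0}{t_K}.$$

Case (b) covers the classical method of centers [6], in which the new level is chosen so that the old center remains feasible.

**Proof.** Let $\tau$ be the midpoint of $[t_{i+1},t_i]$.

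In case (a), $p(t)=e^{\mathrm T}Y(t,x(t))e$ is a polynomial of degree at most $d+1$, and $0\le p\le\psi(\tau)$ on $[t_{i+1},\tau]$. By the extremal property of the Chebyshev polynomial $T_{d+1}$,

$$\psi(t_i)/M\le p(t_i)\le T_{d+1}(3)\,\psi(\tau)\le6^{d+1}\psi(\tau).$$

In case (b), $Y(\tau,x)\succeq\frac12Y(t_i,x)$, so $\psi(t_i)/M\le2\psi(\tau)$.

In both cases (11) gives $\alpha\ln(t_i/\tau)\le\Lambda$. Hence $\tau/t_i\ge1-\Lambda/\alpha$, and $t_{i+1}/t_i\ge1-2\Lambda/\alpha\ge\frac12$. It follows that $\ln(t_i/t_{i+1})\le4\Lambda/\alpha$. Sum over $i$. □

**Remark 10.** The obstruction is not only asymptotic. In Example 6, (10) gives (11) with $\bar t=1$. Now append the diagonal entry $2t-1$ to $Y$. The new problem is well-posed, its optimal value is $1/2$, and its level sets for $t\ge1/2$ are unchanged. The proof of Theorem 9 applies on $[3/4,1]$ with $2^{n+1}-1$ in place of $\alpha$. Provided $2^{n+1}-1\ge4\Lambda$, halving the error from $t=1$ therefore takes at least $(2^{n+1}-1)/(14\Lambda)$ steps of types (a) and (b). All coefficients of this problem are $0$, $\pm1$ or $2$.

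## Appendix

**Proof of Theorem 3.** Suppose that both (a) and (b) fail. We construct a vector which violates the optimality condition (4).

(1) Identify $x$ with $(1,x)$, and extend all affine functions of $x$ to linear functions of $\xi=(\xi_0,\dots,\xi_n)$. Then (4) becomes

$$\operatorname{Tr}\big(Z(t)^{-1}X(t,\xi)\big)=N\xi_0,\qquad\xi\in\mathbb R^{n+1}.\tag{A.1}$$

Call an entry $(i,j)$ of a block *small* if both of its exponents $w_i,w_j$ are at least $v$. Since (b) fails, every other entry of the block has

$$(w_i+w_j)/2<v.\tag{A.2}$$

Let $\Pi$ be the linear map which lists the small entries of $B(\xi),C_1(\xi),\dots,C_r(\xi)$, together with the entries $A_{ij}(\xi)$ for which $(i,j)$ is small in $Y$. This map does not depend on $t$.

By (6), the $(i,j)$ entry of a block of $Z(t)$ is $O(t^{(w_i+w_j)/2})$. By (8), also

$$A_{ij}(z(t))=tB_{ij}(z(t))-Y_{ij}(t,z(t))=O(t^{(a_i+a_j)/2}).$$

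Hence $\Pi z(t)=O(t^v)$. Put $\xi(t)=\Pi^\dagger\Pi z(t)$, where $\Pi^\dagger$ is the pseudoinverse. Then

$$\xi(t)=O(t^v),\qquad\Pi\xi(t)=\Pi z(t).\tag{A.3}$$

(2) Let $P$ be the diagonal projector onto the positions with exponent at least $v$. By the choice of $v$, $P\ne0$. We claim that

$$t^{-W/2}X(t,\xi(t))\,t^{-W/2}\to P\bar ZP.\tag{A.4}$$

Entries which are not small tend to zero after scaling, by (A.2) and (A.3). Small entries of $B$ and of the $C_j$ are the same at $\xi(t)$ as at $z(t)$, so (6) applies to them.

It remains to treat a small entry $(i,j)$ of $Y$. For it, (A.3) gives

$$Y_{ij}(t,\xi(t))-Y_{ij}(t,z(t))=t\big(B_{ij}(\xi(t))-B_{ij}(z(t))\big).\tag{A.5}$$

If $(i,j)$ is also small in $B$, this difference is zero. Otherwise we may assume $b_i<v\le a_i$. Since (a) fails, $i$ is not linked, so $a_i<b_i+1$; also $a_j\le b_j+1$. By (6), (A.2) and (A.3), both values of $B_{ij}$ in (A.5) are $O(t^{(b_i+b_j)/2})$. The difference (A.5) is therefore

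$$O(t^{1+(b_i+b_j)/2})=o(t^{(a_i+a_j)/2}).$$

This proves (A.4).

(3) Substitute $\xi(t)$ into (A.1) and let $t\downarrow0$. The right-hand side tends to zero, because $v>0$. The left-hand side tends to $\operatorname{Tr}(\bar Z^{-1}P\bar ZP)$. This is positive, since $\bar Z^{-1}\succ0$ and $P\bar ZP$ is a nonzero positive semidefinite matrix. We have a contradiction. □

**Proof of Theorem 5.**

(1) *Heights.* To a diagonal position $I$ of $X$ with exponent $w$, assign the *height* $\eta(I)=\alpha-w\in[0,\alpha]$. Write $Y_i$ and $B_i$ for the $i$th diagonal positions of $Y$ and $B$. By (8),

$$\eta(B_i)\le\eta(Y_i)+1.\tag{A.6}$$

By Corollary 4, we may number the positions so that $\eta(Y_1)=0$ and $\eta(B_1)=1$.

For $1\le h<\alpha$, Theorem 3 with $v=\alpha-h$ supplies a position $I$ with $\eta(I)>h$, of one of two kinds:

(a) $I=B_i$, where $i$ is linked and $\eta(Y_i)\le h$;

(b) $\eta(I)+\eta(J)\le2h$ for some position $J$ in the same block as $I$.

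In either case

$$h<\eta(I)\le2h.\tag{A.7}$$

(2) *The bound in terms of $n$.* Let $\Omega$ be the set of orders of the functions $\ell(z(t))$, where $\ell$ is affine and $\ell(z(t))$ does not vanish near $0$. Affine functions with distinct orders are linearly independent, so $|\Omega|\le n+1$.

Call $h\in[0,\alpha]$ *marked* if $\alpha-h\in\Omega$. All heights in $B$ and in the $C_j$ are marked; in particular $1$ is marked. If $i$ is not linked, then $A_{ii}(z(t))$ has order $a_i$, so $\eta(Y_i)$ is marked. If $i$ is linked, then $\eta(Y_i)+1=\eta(B_i)$ is marked.

By (A.7), for each $h\in[1,\alpha)$ there is thus a marked number in $(h,2h+1]$. Starting from $1$, we reach $\alpha$ in at most $n$ such moves, and each move at most doubles $h+1$. Hence $\alpha+1\le2^{n+1}$.

(3) *A chain of positions.* Put $h_0=1$. While $h_{k-1}<\alpha$, select a position $I_k$ by applying (1) to $h=h_{k-1}$, and put $h_k=\eta(I_k)$. The heights increase strictly. So the selected positions are distinct and differ from $Y_1$ and $B_1$, and the chain ends at height $\alpha$.

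A position of least height in a block $C_j$ is never selected, because in case (b) we have $\eta(J)<\eta(I)$. The chain therefore has at most

$$L=2(m-1)+q$$

steps. By (A.7), $h_k\le2^k$, so $\alpha\le2^L$. This settles the case $m=1$.

Let $m\ge2$. Since $\alpha(m,q)\ge2^{L-1}$, we may assume $\alpha>2^{L-1}$. Then the chain has exactly $L$ steps, and

$$2^{k-1}<h_k\le2^k,\qquad k=1,\dots,L.\tag{A.8}$$

In particular, all the positions $Y_i,B_i$ with $i\ge2$ are selected, so all heights in $B$ are at least $1$. Put $d_k=2h_{k-1}-h_k\ge0$. Then

$$2^L-\alpha=\sum_{k=1}^L2^{L-k}d_k.\tag{A.9}$$

(4) *The loss caused by one row of the pencil.* Fix $i\ge2$. Let $B_i$ be selected at step $k$ and $Y_i$ at step $l$. Put $s_i=\min\{k,l\}$, and call $2^{L-k}d_k+2^{L-l}d_l$ the *loss* of $i$.

Suppose $k<l$. Then $\eta(Y_i)>h_{k-1}$, so step $k$ is of kind (b). All heights in $B$ are at least $1$, so $d_k\ge1$. The loss is at least $2^{L-s_i}$.

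Suppose $l<k$. By (A.6) and (A.8),

$$2^{k-1}<h_k\le h_l+1\le2^l+1.$$

This forces $k=l+1$. It also gives $h_l>2^l-1$ and $d_k\ge h_l-1$. There are two cases.

- If $l\ge2$, then $d_k\ge2$, and the loss is again at least $2^{L-s_i}$.
- If $l=1$, then $h_2\le3$, and the loss equals $2^{L-2}(4-h_2)\ge2^{L-2}$. We call this case *exceptional*.

(5) *Summing the losses.* Arrange $i=2,\dots,m$ in decreasing order of $s_i$. The first $j$ of them occupy $2j$ different steps, so the $j$th has $s_i\le L-2j+1$. Its loss is therefore at least $2^{2j-1}$, unless it is exceptional.

An exceptional $i$ has $s_i=1$, so it comes last, with $j=m-1$. Its loss is at least $2^{L-2}=2^{2m-4+q}$. For $q\ge1$, this is still at least $2^{2j-1}=2^{2m-3}$. For $q=0$, it falls short of that number by at most $4^{m-2}$.

Since $\sum_{j=1}^{m-1}2^{2j-1}=\frac23(4^{m-1}-1)$, (A.9) gives

$$\alpha\le2^L-\tfrac23(4^{m-1}-1)+\begin{cases}4^{m-2},&q=0,\\0,&q\ge1.\end{cases}$$

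The right-hand side is $\alpha(m,q)$. □
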